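# Which convex functions can be smoothed on the feasible set?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothing method with feasible iterates needs smooth convex approximations only on the feasible set, whereas a method with extrapolation also uses them outside it. We show that the first requirement admits strictly more objective functions on every convex body of dimension at least two. Smoothing on the whole space is characterized by a five-point modulus, with no explicit dependence on the dimension. No test on a bounded number of points characterizes smoothing on the feasible set. For objectives with second differences $O(\|h\|)$, the best worst-case guarantee that smoothing provides after $k$ iterations has exact order $k^{-1}\sqrt{\log k}$ on the feasible set and $k^{-1}\log k$ on the whole space. A truncated relative entropy attains both orders.

## 1. Introduction

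Smoothing methods [3, 11] replace a nonsmooth convex objective by a convex function with error $O(\mu)$ and an $O(1/\mu)$-Lipschitz gradient, and then apply acceleration. Every Lipschitz convex function has such approximations [3], and the optimal ones are known for sublinear functions [13]. Nishioka and Kanno [12] gave a variant, S-APG, whose iterates never leave the feasible set $S$. Their assumption therefore asks for approximations on $S$ alone.

Does this admit any new objective? Their truss example is Lipschitz on $S$, so it also has approximations on the whole space. So does the non-Lipschitz function $x\log x$ on $[0,1]$. Exact smooth convex extension is characterized in [2, 14], and Drori [7] found a function with no extension of the same smoothness constant. These results do not decide the question, because smoothing may change both the function and the constant. Approximation theory describes smooth approximation on a convex body by second differences [5, 9], but the approximants need not be convex. The same is true of the intermediate smoothing in recent work on convex polynomial approximation [4].

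We answer the question affirmatively and determine the size of the gain. Proposition 2 gives a family indexed by a weight $c$, which can be smoothed on $S$ exactly when $c\in L^2$, and on the whole space exactly when $c\in L^1$. Theorem 1 determines the best whole-space approximation of every continuous convex function up to constants. Theorem 2 shows that preserving convexity costs at most one logarithm relative to second differences, and only its square root on $S$ for the Zygmund class. Both losses are attained. Theorem 3 shows that whole-space smoothability can be tested on five points, while the assumption of [12] has no such test.

The following notation is used. $B$ is the closed Euclidean unit ball, and $a_+=\max\{a,0\}$. We write $\operatorname{osc}\varphi=\sup_S\varphi-\inf_S\varphi$. The letter $C$ denotes absolute constants. A function is called *$M$-smooth on $U$* if it is convex and continuously differentiable on $U$ with an $M$-Lipschitz gradient.

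## 2. Problem setting

We consider the minimization of a continuous convex function $f$ over a compact convex set $S\subset\mathbb R^m$ with $rB\subseteq S\subseteq RB$, where $r>0$. Let $D$ be the diameter of $S$ and $\varrho=R/r$. The smoothing hypothesis of [12] is as follows.

**Assumption 1.** There are $L,\beta>0$, $L'\ge0$, and functions $f_\mu$ with $f_0=f$, such that $f_\mu$ is $(L'+L/\mu)$-smooth on $S$ for $\mu>0$, and
$$0\le f_{\mu_2}-f_{\mu_1}\le\beta(\mu_1-\mu_2)\quad\text{on }S\quad(\mu_1\ge\mu_2\ge0).$$

Suppose S-APG is run on one fixed function $g$ that is $M$-smooth on $S$. Summing the first estimate in the proof of [12, Lemma 1] gives $g(x^k)-\min_S g\le2MD^2/k^2$. Hence
$$f(x^k)-\min_S f\le\operatorname{osc}(f-g)+Mt^2,\qquad t=\sqrt2D/k.\tag{1}$$
For $U=S$ or $U=\mathbb R^m$, the best guarantee of this form is
$$E_U(f,t)=\inf\{\operatorname{osc}(f-g)+Mt^2:\ M\ge0,\ g\text{ is $M$-smooth on }U\}.$$
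We put $\sigma_U(f)=\sup_{t>0}E_U(f,t)/t$ and call $f$ *smoothable on $U$* if $\sigma_U(f)<\infty$. Only small $t$ matter, since $E_U(f,t)\le\operatorname{osc}f$. Both quantities are subadditive in $f$.

If $f$ extends to a $G$-Lipschitz convex function on $\mathbb R^m$, its $M$-smooth Moreau envelope has error at most $G^2/(2M)$. Therefore
$$\sigma_S(f)\le\sigma_{\mathbb R^m}(f)\le\sqrt2\,G.\tag{2}$$

**Proposition 1.** Assumption 1 holds if and only if $f$ is smoothable on $S$.

*Proof.* Under Assumption 1, taking $\mu=t\le1$ gives $E_S(f,t)\le(\beta+L+L')t$.

Conversely, let $b>\sigma_S(f)$. For each $j\in\mathbb Z$ there is a $b2^{-j}$-smooth $g_j$ that, after addition of a constant, satisfies $2b2^j\le f-g_j\le3b2^j$. Then $0\le g_j-g_{j+1}\le4b2^j$. Set $f_{2^j}=g_j$ and interpolate linearly in $\mu$. Assumption 1 holds with $L=2b$, $L'=0$, and $\beta=4b$. ∎

For $x\pm h\in S$, we define
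$$\Delta_f(x,h)=f(x+h)+f(x-h)-2f(x),\qquad\omega(f,t)=\sup_{x,\ \|h\|\le t}\Delta_f(x,h).$$
We also write $J_f(x,y)=f(x)+f(y)-2f((x+y)/2)$. The standard inequality $\omega(f,at)\le\lceil a\rceil^2\omega(f,t)$ holds for $a>0$.

Since $|\Delta_f-\Delta_g|\le2\operatorname{osc}(f-g)$, we have $\omega(f,t)\le2E_S(f,t)$. Thus Assumption 1 forces $f$ into the *Zygmund class* [15], defined by $\omega(f,t)=O(t)$.

The difference between the two choices of $U$ comes from the next lemma. Part (a) is standard. Part (b) is an integrated form of the local cocoercivity used in [7].

**Lemma 1.** Let $g$ be $M$-smooth on a convex set $U$, with $M>0$.

(a) If $U=\mathbb R^m$, then $\|\nabla g(x)-\nabla g(y)\|^2\le4MJ_g(x,y)$. Moreover, $h\mapsto\sqrt{\Delta_g(x,h)}$ is $\sqrt M$-Lipschitz.

(b) Suppose $[x,y]\subset\operatorname{int}U$ has length $\ell$, and let $\gamma(s)$ be the gradient at distance $s$ from $x$ on this segment. Then
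$$\int_0^\ell\min\{s,\ell-s\}\,\|\gamma'(s)\|^2\,ds\le MJ_g(x,y).$$

*Proof.* (a) For any center $z$, the function $\psi=\Delta_g(z,\cdot)$ is nonnegative and $2M$-smooth. A gradient step with stepsize $1/(2M)$ shows that $\|\nabla\psi\|^2\le4M\psi$. This gives both claims.

(b) Let $e=(y-x)/\ell$. If $g$ is $C^2$, its Hessian $H$ satisfies $\|He\|^2\le M\langle He,e\rangle$, and
$$J_g(x,y)=\int_0^\ell\min\{s,\ell-s\}\langle He,e\rangle\,ds.$$
In general, we mollify $g$. The gradients converge uniformly on the segment, and the left-hand side of the claim is lower semicontinuous under this convergence. ∎

The last integral formula holds for every continuous convex function, with the second derivative read as a measure. Hence $J_f$ does not increase when a segment is replaced by a subsegment.

## 3. Motivating example

Let $m\ge2$. The largest ball in $S$ centered at the origin touches the boundary of $S$. We use orthonormal coordinates centered at a contact point, where $v$ is the inward normal coordinate and $s$ is a tangential one. The other coordinates are zero when we specify a point. Then
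$$S\subset P:=\{v\ge0,\ s\le D\},$$
and $(s,v)\in\operatorname{int}S$ whenever $s^2<rv$ and $v\le r$.

For a nonincreasing $c:[0,\infty)\to[0,1]$ with $c(0)>0$, we define the continuous convex function
$$f_c(s,v)=\int_0^\infty c(u)\,(e^{-u}s-v)_+\,du.\tag{3}$$
For $c\equiv1$, this equals the relative entropy $v\log(v/s)-v+s$ where $0\le v<s$, and it is zero elsewhere. We put
$$I_q=I_q(t)=\int_0^{\log(1/t)}c(u)^q\,du.$$

**Proposition 2.** We have $\omega(f_c,t)\le3t$. For all sufficiently small $t$, with a threshold depending only on $S$,
$$\tfrac19\sqrt{I_2}-1\le\frac{E_S(f_c,t)}t\le6\sqrt{1+I_2}+D,\tag{4}$$
$$\tfrac1{60}I_1-1\le\frac{E_{\mathbb R^m}(f_c,t)}t\le2I_1+D.\tag{5}$$
The upper bounds hold for all $t\le1$, and also with $P$ in place of $S$. In particular, $f_c$ is smoothable on $S$ if and only if $c\in L^2$, and on $\mathbb R^m$ if and only if $c\in L^1$.

*Proof.* The function $f_c$ is 1-Lipschitz in $s$, and $0\le\partial_v^2f_c\le1/v$ for $v>0$. A second difference in $v$ with step $a\le v$ is thus at most
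$$\int_{-a}^a\frac{a-|b|}{v+b}\,db\le2a.$$
Hence $\Delta_{f_c}(x,h)\le2|h_s|+2|h_v|\le3\|h\|$.

*Upper bounds.* Truncating (3) at $T=\log(1/t)$ lowers it by at most $Dt$ on $P$. The truncated function is convex and $\sqrt2I_1$-Lipschitz on $\mathbb R^m$. Thus (2) gives the upper bound in (5).

For (4), let $w(u)=\sup_{0\le a\le u}c(a)e^{-(u-a)/2}$. Then $w\ge c$, and $w(u')\ge e^{-(u'-u)/2}w(u)>0$ for $u'\ge u$. Monotonicity of $c$ gives
$$w(u)^2\le e^{-u}+\int_0^uc(a)^2e^{-(u-a)}\,da,\qquad\text{so}\qquad\int_0^Tw^2\le1+I_2.$$
Choose a $C^2$ function $\theta$ with $0\le\theta''\le2$, $\theta(a)=0$ for $a\le1$, and $\theta(a)=a-3/2$ for $a\ge2$. For $\delta>0$, set
$$g(s,v)=\int_0^Tc(u)\,\delta w(u)\,\theta\!\left(\frac{e^{-u}s-v}{\delta w(u)}\right)du.$$
This function is convex, and $0\le f_c-g\le\frac32\delta(1+I_2)+Dt$ on $P$.

The Hessian of the integrand has norm at most $4/\delta$. It vanishes unless
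$$v+\delta w(u)\le e^{-u}s\le v+2\delta w(u).$$
If $u<u'$ both satisfy this condition and $v\ge0$, then
$$e^{u'-u}\le\frac{v+2\delta w(u)}{v+\delta w(u')}\le2e^{(u'-u)/2}.$$
Hence $u'-u\le\log4$, and $g$ is $(6/\delta)$-smooth on $P$. Taking $\delta=2t/\sqrt{1+I_2}$ proves the upper bound in (4).

*Lower bounds.* Put $\lambda=1+E_U(f_c,t)/t$. There is a function $g$ that is $(\lambda/t)$-smooth on $U$ with $\operatorname{osc}(f_c-g)\le\lambda t$. Set
$$v_0=t^{3/2},\qquad s_0=t^{4/5},\qquad T_0=\log(s_0/t)=T/5.$$
For small $t$, we have $v_0\le t/2$ and $[0,2s_0]\times[v_0,t]\subset\operatorname{int}S$. On the bottom side of this rectangle, $f_c$ is a linear function minus
$$\int_0^\infty c(u)\min\{e^{-u}s,v_0\}\,du\le v_0\bigl(1+\log(2s_0/v_0)\bigr)\le t.$$
Therefore, on every subsegment of that side,
$$J_g\le2t+2\lambda t\le4\lambda t.\tag{6}$$

For $0\le u\le T_0$, define $n(u)=-\partial_vg(te^u,v_0)$. Let $\Psi(u)=\int_0^uc$. We claim that
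$$|n(u)-\Psi(u)|\le4\lambda.\tag{7}$$
Indeed, $n(u)$ is within $\lambda/2$ of the quotient $(g(te^u,v_0)-g(te^u,t))/(t-v_0)$. Replacing $g$ by $f_c$ changes this quotient by at most $2\lambda$. The quotient for $f_c$ is the mean of $\Psi(u+\log(t/v))$ over $v\in[v_0,t]$. This mean is within 1 of $\Psi(u)$, because $\Psi$ is 1-Lipschitz.

Suppose $U=\mathbb R^m$. Lemma 1(a) and (6) give $|n(T_0)-n(0)|\le4\lambda$. By (7) and monotonicity of $c$, we obtain $I_1\le5\Psi(T_0)\le60\lambda$.

Suppose $U=S$. Lemma 1(b), (6), and the substitution $s=te^u$ give $\int_0^{T_0}(n')^2\le4\lambda^2$. Let $A=(\int_0^{T_0}c^2)^{1/2}$. Then
$$A^2=\int_0^{T_0}c\,n'+\int_0^{T_0}c\,(\Psi-n)'\le2\lambda A+8\lambda,$$
where the first integral is bounded by the Cauchy–Schwarz inequality, and the second by the second mean value theorem and (7). Since $\lambda\ge1$, we get $A\le4\lambda$. Thus $I_2\le5A^2\le80\lambda^2$. ∎

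For example, $c(u)=(1+u)^{-\alpha}$ with $1/2<\alpha\le1$ satisfies Assumption 1, but no choice of whole-space approximations does the same.

The lower bound in (5) also holds, for small $t$, if $g$ is only required to be smooth on a fixed convex neighborhood of $S$. Indeed, the gradient step in Lemma 1(a) then has length at most $s_0$, which tends to zero.

## 4. Proposed smoothings

We return to the coordinates of Section 2. For $0<\tau\le1/2$ and $x\in S$, write $x'=(1-\tau)x$. Then $x'+\tau rB\subseteq S$. Choose any $p_x\in\partial f(x')$.

The first construction converts a bound on these interior subgradients into a whole-space approximation. Its final step is the convex envelope formula of [1].

**Lemma 2.** Suppose $M>0$, $\varepsilon\ge\omega(f,\tau R)$, and
$$\|p_x-p_y\|^2\le M\bigl(J_f(x',y')+\varepsilon\bigr)\qquad(x,y\in S).\tag{8}$$
Then there is a function $g$, $M$-smooth on $\mathbb R^m$, with $\operatorname{osc}(f-g)\le6\varepsilon+2M\tau^2R^2$.

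*Proof.* Let $l_x=f(x')+\langle p_x,\cdot-x'\rangle$, so that $l_x\le f$ on $S$. Since $x'\pm\tau x\in S$,
$$0\le f(x)-l_x(x)\le\Delta_f(x',\tau x)\le\varepsilon.\tag{9}$$
Fix $x,y\in S$ and put $z=(x+y)/2$. Let $Q$ be the largest distance among $p_x,p_y,p_z$. By (8) and monotonicity of $J_f$ on segments, $J_f(x',y')\ge Q^2/M-\varepsilon$. Hence
$$\begin{aligned}
J_f(x,y)&\ge l_x(x)+l_y(y)-2l_z(z)-2\varepsilon\\
&=J_f(x',y')+\tau\langle p_x-p_z,x\rangle+\tau\langle p_y-p_z,y\rangle-2\varepsilon\\
&\ge Q^2/M-2\tau RQ-3\varepsilon\\
&\ge Q^2/(2M)-2M\tau^2R^2-3\varepsilon.
\end{aligned}$$
Also, $l_y(x)=2l_y(z)-l_y(y)\le2f(z)-f(y)+\varepsilon$. With $\eta=5\varepsilon+2M\tau^2R^2$, we obtain
$$l_x(x)-l_y(x)\ge J_f(x,y)-2\varepsilon\ge\frac{\|p_x-p_y\|^2}{2M}-\eta.$$
By completing the square, this says that
$$l_y-\eta\le q_x:=l_x+\tfrac M2\|\cdot-x\|^2\quad\text{on }\mathbb R^m.$$

Let $g$ be the convex envelope of $\inf_{x\in S}q_x$. It is finite, and $l_x(x)-\eta\le g(x)\le l_x(x)$ on $S$. Its conjugate $\sup_xq_x^*$ is $(1/M)$-strongly convex, so $g$ is $M$-smooth. The error bound follows from (9). ∎

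We now introduce the five-point modulus
$$\Omega(f,t)=\sup\left\{\Bigl(\sqrt{\Delta_f(x,h)}-\sqrt{\Delta_f(x,\tilde h)}\Bigr)^2:\ x\pm h,\ x\pm\tilde h\in S,\ \|h-\tilde h\|\le t\right\}.$$
Taking $\tilde h=0$ shows that $\omega(f,t)\le\Omega(f,t)$.

**Theorem 1.** For every continuous convex $f$ and $0<t\le r/2$,
$$\tfrac19\,\Omega(f,t)\le E_{\mathbb R^m}(f,t)\le39\varrho^2\,\Omega(f,t).$$
In particular, $f$ is smoothable on $\mathbb R^m$ if and only if $h\mapsto\sqrt{\Delta_f(x,h)}$ is $\frac12$-Hölder continuous, uniformly in $x$.

*Proof.* Write $\Omega=\Omega(f,t)$. Let $g$ be $M$-smooth on $\mathbb R^m$, and put $\eta=\operatorname{osc}(f-g)$. Then $|\sqrt{\Delta_f}-\sqrt{\Delta_g}|\le\sqrt{2\eta}$. Lemma 1(a) gives
$$\Omega\le\bigl(2\sqrt{2\eta}+\sqrt M\,t\bigr)^2\le9(\eta+Mt^2),$$
which proves the lower bound.

For the upper bound, we may assume $\Omega>0$, since otherwise $f$ is affine. Take $\tau=t/r$ and write $J=J_f(x',y')$. For $\|d\|\le t$,
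$$J+\langle p_x-p_y,d\rangle\le J_f(x'+d,y'-d)\le\bigl(\sqrt J+\sqrt\Omega\bigr)^2.$$
Maximizing over $d$ yields
$$t^2\|p_x-p_y\|^2\le\Omega\bigl(2\sqrt J+\sqrt\Omega\bigr)^2\le5\Omega(J+\Omega).$$
Lemma 2 applies with $M=5\Omega/t^2$ and $\varepsilon=4\varrho^2\Omega$. It gives $E_{\mathbb R^m}(f,t)\le34\varrho^2\Omega+5\Omega$. ∎

The second construction works inside $S$. It is a localized form of the Lasry–Lions regularization [10].

**Lemma 3.** Let $0<t\le r/10$, $\bar\omega\ge\omega(f,t)$, $\bar\omega>0$, and $M=8\bar\omega/t^2$. On $S_t=\{x:x+4tB\subseteq S\}$ there is an $M$-smooth function $g$ with $0\le g-f\le2\bar\omega$.

*Proof.* Define
$$g(x)=\max_\xi\ \mathbb E\left[f(x+\xi)-\tfrac M2\|\xi\|^2\right],$$
where $\xi$ ranges over finitely supported random vectors with $\mathbb E\xi=0$ and $\|\xi\|\le4t$. The maximum exists by Carathéodory's theorem and compactness. As a supremum of equicontinuous convex functions, $g$ is continuous and convex.

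For $x\in S_t$, $p\in\partial f(x)$, and $\|h\|\le4t$,
$$0\le f(x+h)-f(x)-\langle p,h\rangle\le\Delta_f(x,h)\le2\bar\omega+\tfrac M4\|h\|^2.\tag{10}$$
This gives $0\le g-f\le2\bar\omega$.

Next, we show that an optimal $\xi$ stays away from the boundary of $4tB$. The number $g(x)$ is the value at zero of the concave envelope of $f(x+\cdot)-\frac M2\|\cdot\|^2$ on $4tB$. A supergradient $q$ of this envelope at zero satisfies
$$f(x+h)\le g(x)+\langle q,h\rangle+\tfrac M2\|h\|^2\qquad(\|h\|\le4t),$$
with equality at every atom of an optimal $\xi$. Combining this with the lower bound in (10) for $\|h\|=t$ gives $\|p-q\|\le6\bar\omega/t$. At an atom of norm $at$, the upper bound in (10) then gives $2a^2\le6a+2$. Thus $a<7/2$.

Lastly, let $x\pm h\in S_t$ with $\|h\|\le t/2$, and let $\xi_\pm$ be optimal at $x\pm h$. The equal mixture of $h+\xi_+$ and $-h+\xi_-$ is admissible at $x$. Hence $0\le\Delta_g(x,h)\le M\|h\|^2$. Mollifications of $g$ therefore have Hessians between $0$ and $MI$. It follows that $g$ is $M$-smooth in the interior of $S_t$, and on $S_t$ by continuity. ∎

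**Theorem 2.** Let $0<t\le r/10$ and $\Lambda=\log(R/t)$.

(a) Every continuous convex $f$ satisfies
$$E_{\mathbb R^m}(f,t)\le C\varrho^2\Lambda\,\omega(f,t).$$

(b) If $\omega(f,a)\le Za$ for all $a>0$, then
$$E_S(f,t)\le CZt\sqrt{\varrho\Lambda}.$$

*Proof.* We may assume that $f$ is not affine. Note that $\Lambda>2$.

(a) Let $\bar\omega=\omega(f,t)$, take $g$ and $M$ from Lemma 3, and set $\tau=5t/r$. Then $x'+tB\subseteq S_t$ for every $x\in S$. For $\|h\|=t$,
$$f(x')+\langle p_x,h\rangle\le g(x'+h)\le f(x')+\langle\nabla g(x'),h\rangle+6\bar\omega.$$
Therefore $\|p_x-\nabla g(x')\|\le6\bar\omega/t$.

Consider a segment $[x',y']$ of length $\ell\le2R$. On the parts within distance $t$ of its endpoints, $\nabla g$ varies by at most $2Mt$ in total. If $\ell>2t$, we bound the variation on the remainder by Lemma 1(b), the Cauchy–Schwarz inequality, and
$$\int_t^{\ell-t}\frac{ds}{\min\{s,\ell-s\}}\le2\Lambda.$$
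Since $J_g\le J_f+4\bar\omega$, we obtain
$$\|p_x-p_y\|\le\frac{28\bar\omega}t+\sqrt{2M\Lambda\bigl(J_f(x',y')+4\bar\omega\bigr)}.$$
Thus (8) holds with $196\Lambda\bar\omega/t^2$ in place of $M$, and with $\varepsilon=36\varrho^2\bar\omega\ge\omega(f,\tau R)$. Lemma 2 proves (a).

(b) We use the classical dyadic estimate for Zygmund functions. Let $\varphi$ be the restriction of $f$ to a segment, parametrized by length, and put $d(a)=(\varphi(a)-\varphi(0))/a$. Then $d$ is nondecreasing and $d(2a)-d(a)\le Z/2$. Consequently,
$$d(b)\le d(a)+\tfrac Z2\log_2(2b/a)\qquad(0<a\le b).\tag{11}$$

Subtract an affine function so that $f\ge f(0)=0$. On $rB$ we have $f(x)\le\Delta_f(0,x)\le Z\|x\|$. Applying (11) along rays from the origin gives $f\le\frac12ZR\log_2(8\varrho)$ on $S$. Applying it from $x$ toward the origin then gives
$$0\le f(x)-f((1-\tau)x)\le\tfrac12\tau ZR\log_2(16\varrho/\tau).$$

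Now use Lemma 3 at a scale $\delta\le t$, with $\bar\omega=Z\delta$, and set $\tau=5\delta/r$. The function $x\mapsto g((1-\tau)x)$ is $(8Z/\delta)$-smooth on $S$. Hence
$$E_S(f,t)\le2Z\delta+\tfrac52\varrho Z\delta\log_2\frac{16R}{5\delta}+\frac{8Zt^2}\delta.$$
Take $\delta=t/\sqrt{\varrho\Lambda}$. Since $\varrho\le R/t$, we have $\log(R/\delta)\le2\Lambda$, and (b) follows. ∎

*Remark 1.* For $m=1$, piecewise linear interpolation followed by rounding of the corners gives the classical bound $E_{\mathbb R}(f,t)\le C\omega(f,t)$. By Proposition 2 with $c\equiv1$, both logarithmic factors in Theorem 2 are necessary on every convex body with $m\ge2$. We have not optimized the powers of $\varrho$.

## 5. Consequences for smoothing methods

Combining Theorem 2 with Proposition 2 gives the exact worst-case orders.

**Corollary 1.** Let $m\ge2$, and let $\mathcal Z$ be the set of continuous convex functions on $S$ with $\omega(f,a)\le a$ for all $a>0$. As $t\to0$,
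$$\sup_{f\in\mathcal Z}E_S(f,t)=\Theta\bigl(t\sqrt{\log(1/t)}\bigr),\qquad\sup_{f\in\mathcal Z}E_{\mathbb R^m}(f,t)=\Theta\bigl(t\log(1/t)\bigr).$$
Both orders are attained by $f_c/3$ with $c\equiv1$.

By (1), the feasible scheme of [12] therefore reaches accuracy $O(k^{-1}\sqrt{\log k})$ for every convex Zygmund objective, when the smoothing is chosen for a budget of $k$ iterations. This class is strictly larger than that of Assumption 1.

*Remark 2.* The lower bounds concern the guarantee (1), optimized over all approximations. They are not oracle lower bounds. We also make no claim that the general approximations of Section 4 are cheap to evaluate.

Finally, one might hope for an analogue of Theorem 1 that characterizes Assumption 1. We show that no criterion of this kind exists. For a finite set $X\subset S$, let $\sigma_U(f;X)$ be the infimum of $\sigma_U(\tilde f)$ over continuous convex functions $\tilde f$ on $S$ that agree with $f$ on $X$. This formulation follows the finiteness principles of extension theory [6, 8].

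**Theorem 3.**

(a) A continuous convex $f$ is smoothable on $\mathbb R^m$ if and only if $\sup_{|X|\le5}\sigma_{\mathbb R^m}(f;X)<\infty$.

(b) If $m\ge2$, there is a continuous convex $f$ that violates Assumption 1, although
$$\sup_{|X|\le N}\sigma_S(f;X)\le(D+18)N\qquad\text{for every }N\ge1.$$

*Proof.* (a) Necessity follows by taking $\tilde f=f$. Conversely, suppose the supremum is less than $b$. Each expression in the definition of $\Omega$ involves at most five points. Applying the lower bound of Theorem 1 to a suitable $\tilde f$ for each expression gives $\Omega(f,t)\le9bt$ for $t\le r/2$. The upper bound of Theorem 1 then shows that $f$ is smoothable on $\mathbb R^m$.

(b) Take $f=f_c$ with $c(u)=(1+u)^{-1/2}$. It violates Assumption 1 by Propositions 1 and 2.

Given $X$, list the distinct values of $\log(s/v)$ at its points with $0<v<s$ as $u_1<\dots<u_j$, where $j\le N$. Put $u_0=0$. For every point of $X$, the function $u\mapsto(e^{-u}s-v)_+$ is a linear combination of $1$ and $e^{-u}$ on each interval $[u_i,u_{i+1}]$. On $[u_j,\infty)$ it is a multiple of $e^{-u}$. We may therefore change the measure $c(u)\,du$ without changing (3) on $X$, provided that we preserve these moments.

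Consider $[u_i,u_{i+1}]$, and let $\ell_i$ be its length. By Chebyshev's integral inequality, the $c$-weighted mean of $e^{-u}$ lies between its unweighted mean and $e^{-u_i}$. Hence both moments are matched by an atom of mass $\gamma_i\ge0$ at $u_i$ together with a constant density $c_i\ge0$. On $[u_j,\infty)$, we match the one required moment by an atom of mass $\gamma_j$ at $u_j$. In every case
$$\gamma_ie^{-u_i}\le\int_{u_i}^\infty e^{-u}\,du,$$
so $\gamma_i\le1$. Moreover,
$$c_i\ell_i\le\int_{u_i}^{u_{i+1}}c(u)\,du\le\min\{\ell_i,2\sqrt{\ell_i}\},$$
so $c_i\le1$ and $c_i^2\ell_i\le4$.

Let $\tilde f$ be the function (3) for the new measure. Each atom contributes a $\sqrt2$-Lipschitz convex function, which has $\sigma_S\le2$ by (2). Each nonzero density contributes $f_{\tilde c}(e^{-u_i}s,v)$, where $\tilde c=c_i\mathbf 1_{[0,\ell_i]}$. The map $(s,v)\mapsto(e^{-u_i}s,v)$ is linear, nonexpansive, and maps $P$ into itself. By the upper bound in (4), and the bound $\operatorname{osc}\le D$ when $t\ge1$, this contribution has $\sigma_S\le6\sqrt5+D$. Subadditivity gives
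$$\sigma_S(\tilde f)\le2(N+1)+N(6\sqrt5+D)\le(D+18)N.\qquad∎$$
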